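# Robust Subgroup Analysis for Censored Data with and without an Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Censored lifetimes often come from a population with several hidden subgroups. For the heterogeneous accelerated failure time (AFT) model, Xu, Li and Zheng (2026) gave a convergence rate and a normal limit for the oracle estimator, which knows the subgroups, and showed that it is a local minimizer of a fusion objective. We improve this result in two ways. First, after a correction of the censoring weights that heavy tails make necessary, we obtain optimal oracle rates and the correct asymptotic variance. The number of subgroups allowed for consistency grows from $o(n^{1/3})$ to $o(n/\log n)$. Second, for a fixed but unknown number of subgroups, we remove the oracle. If the covariates are continuous and independent of the memberships, an estimator computed from the censored data alone finds the number of subgroups and converges faster than the earlier oracle bound. It needs no moments or smoothness of the errors, and it allows far more covariates than observations under sparsity. Lower bounds show that its dependence on the dimension, the smallest subgroup and the separation is sharp. In fixed dimension, a one-step refinement is asymptotically normal.

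*Running title*: Subgroup analysis without an oracle

*Key words*: Accelerated failure time model, Fusion penalization, Heavy tails, Inverse probability weighting, Minimax rate, Minimum distance estimation

## 1 Introduction

Time-to-event studies often pool subjects who react differently to the same covariate. A higher dose may prolong remission in some patients and shorten it in others, and a rise in interest rates may hasten default for only one class of borrowers. The classes are not recorded, and the study usually ends while many subjects are still at risk. One would still like to know how many classes there are and how the covariates act in each.

Two lines of work address this question. The first uses concave pairwise fusion (Ma and Huang, 2017; Ma et al., 2020), which Yan et al. (2021) carried over to censored data. Its typical theorem says that the oracle estimator is one of the local minimizers of a nonconvex objective. Stokell et al. (2021) point out how far such a statement is from a guarantee for an estimator. The second line uses mixtures of regressions. For complete data with unknown error laws, Hunter and Young (2012) and Kitamura and Laage (2018) study identification and estimation. Ma et al. (2021) prove root-$n$ normality for a given number of components, in fixed dimension and with a smooth, compactly supported error density. Teng et al. (2026) consider estimation and class number selection in a semiparametric index model, and Zhang et al. (2020) and Khalili et al. (2026) treat sparse parametric mixtures.

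The closest work is Xu, Li and Zheng (2026), hereafter XLZ. Consider $K$ subgroups, the smallest of size $G_{\min}$, with $p$ common and $q$ subgroup-specific coefficients, and put $d=p+Kq$. XLZ combine inverse probability weights, the Huber loss and a fusion penalty. They assume that the estimating function is large outside a ball of radius $n^{-\gamma_0}$ around the truth, and that
$$
\xi_n=\max\{n^{1-\gamma_0},\,n^{1/2+r}\sqrt d\,\}/G_{\min}\to0
$$
for some $\gamma_0>0$ and $0<r<1/2$. Their Theorems 1 and 2 state that the oracle estimator has error $o(\xi_n)$, is asymptotically normal, and is a local minimizer. Three matters remain open. (a) The assumption on the estimating function can fail for heavy-tailed errors, and their oracle estimator is then inconsistent (Proposition 1). (b) The rate is not optimal, and it forces $K=o(n^{1/3})$. (c) Nothing tells the user which local minimizer is the oracle. XLZ also ask for an extension to $p,q\gg n$.

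Our contributions are fourfold. First, we correct the weights and prove that the oracle estimator has uniform error of order $\{(p+q+\log K)/G_{\min}\}^{1/2}$ whenever this quantity tends to zero. We also derive its asymptotic variance, which has a term missing from XLZ. Second, for fixed $K$ we construct an estimator that uses neither the memberships nor $K$. When $s$ covariates are active and the subgroup coefficients are $b\le1$ apart, its error is of order
$$
\frac{\sqrt{ns\log\{e(p+q)/s\}}}{G_{\min}\,b^{2K-2}} .\tag{1.1}
$$
Without sparsity and for fixed $b$, this is at most $n^{-r}\xi_n$. With sparsity it covers $p,q\gg n$. Each subgroup may have its own unknown error law, most of which may lie beyond the end of the study. Third, we refine this estimator to an asymptotically normal one in fixed dimension. Fourth, we prove lower bounds for (1.1). They show in particular that the separation needed to find $K$ in fixed dimension is $n^{-1/(4K-4)}$, far above what the oracle property requires.

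Several ingredients are borrowed. Weights truncated at a horizon are standard for restricted outcomes (Bang and Tsiatis, 2000), and our analysis of them uses the redistribution of Efron (1967). Our criterion is a minimum distance in the sense of Wolfowitz (1957), built from residuals marked by half-spaces as in Escanciano (2006). Separating ridge functions by differentiation goes back at least to Diaconis and Shahshahani (1984). Related derivative moments appear in Powell et al. (1989) and, for a known design density, in Sedghi et al. (2016). Writing smooth functions as mixtures of half-spaces follows Barron (1993). The lower bounds use moment matching as in Heinrich and Kahn (2018) and Wu and Yang (2020); see Gassiat and Naulet (2026) for order estimation in Gaussian mixtures. The main new step is Lemma 6, a dimension-free inequality that controls the coefficients through the part of the distribution visible before the study ends.

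Section 2 describes the model and the estimators, and Section 3 their computation. Section 4 states the results and Section 5 discusses their limits. The proofs are in the Supplementary Material.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_0$ for the number of nonzero entries, $I(\cdot)$ for an indicator and $a\wedge b$ for a minimum. The relation $a_n\lesssim b_n$ means $a_n\le cb_n$ with $c$ free of $n$, and $a_n\gg b_n$ means that $a_n>0$ and $b_n/a_n\to0$. Constants $c,c'>0$ may change between lines. We set $0/0=0$, $D=p+q$ and $d=p+Kq$.

## 2 Model and Method

### 2.1 Heterogeneous AFT models

The failure times $T_i$ satisfy
$$
Y_i=\log T_i=z_i^\top\alpha_{0i}+x_i^\top\beta_0+\varepsilon_i,\qquad i=1,\dots,n,
$$
with $x_i\in\mathbb R^p$ and $z_i\in\mathbb R^q$. There is an unknown partition $G_1,\dots,G_K$ with $\alpha_{0i}=\rho_{0k}$ for $i\in G_k$. Put $w_i=(x_i^\top,z_i^\top)^\top$, $\theta_k=(\beta_0^\top,\rho_{0k}^\top)^\top$ and $b_n=\min_{k\ne l}\|\rho_{0k}-\rho_{0l}\|$, with $b_n=\infty$ if $K=1$. Let $\phi_0\in\mathbb R^d$ stack $\beta_0,\rho_{01},\dots,\rho_{0K}$. Let $U$ be the corresponding $n\times d$ design matrix, with rows $U_i^\top$, so that $Y_i=U_i^\top\phi_0+\varepsilon_i$.

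We observe $w_i$, $T_i^*=T_i\wedge C_i$ and $\Delta_i=I(T_i\le C_i)$, and write $Y_i^*=\log T_i^*$. The censoring times $C_i$ have survival function $S$, with Kaplan–Meier estimator $\hat S$. The study ends at time $\nu$, and $L=\log\nu$.

### 2.2 Our Method

XLZ give weight zero to subjects still at risk at time $\nu$. We count them as complete observations of $T_i\wedge\nu$, and use
$$
\hat\omega_i=\Delta_i^\nu/\hat S(T_i^*-),\qquad \Delta_i^\nu=\max\{\Delta_i,\,I(T_i^*=\nu)\}.
$$
If all $T_i<\nu$, these are the weights of XLZ.

*Fusion objective.* For a convex loss $h$ with derivative $\psi$, let
$$
Q_n(\alpha,\beta;\lambda)=\sum_{i=1}^n\hat\omega_i\,h(Y_i^*-z_i^\top\alpha_i-x_i^\top\beta)+\sum_{i<j}p(\|\alpha_i-\alpha_j\|,\lambda).\tag{2.1}
$$
The Huber loss has $\psi(t)=\max(-\tau,t\wedge\tau)$. An oracle estimator $\hat\phi^{or}$ is any minimizer of $\sum_i\hat\omega_ih(Y_i^*-U_i^\top\phi)$. It determines $\hat\beta^{or}$, $\hat\rho_k^{or}$ and $\hat\alpha^{or}$.

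*Estimation without the partition.* Fix $s\le D$, where $s=D$ imposes no sparsity. A candidate $\mathcal M$ of order $k$ consists of vectors $\theta'_1,\dots,\theta_k'\in\mathbb R^D$, probabilities $\pi'_1,\dots,\pi_k'$ summing to one, and arbitrary distribution functions $F'_1,\dots,F'_k$. The vectors share their first $p$ coordinates and are supported on a common set of at most $s$ coordinates. Put
$$
H_{\mathcal M}(y\mid w)=\sum_{l=1}^k\pi_l'F_l'(y-w^\top\theta_l').
$$
Let $\mathcal A$ be the class of half-spaces $\{w:u^\top w\le t\}$ with $\|u\|_0\le2s$, and define
$$
\mathcal D_n(\mathcal M)=\sup_{A\in\mathcal A,\;y<L}\Big|\frac1n\sum_{i=1}^nI(w_i\in A)\{\hat\omega_iI(Y_i^*\le y)-H_{\mathcal M}(y\mid w_i)\}\Big|.\tag{2.2}
$$
Given a threshold $t_n$, let $\hat K$ be the smallest order over which the infimum of $\mathcal D_n$ is at most $t_n$, and $\hat K=n$ if there is none. Let $\hat{\mathcal M}$ be any candidate of order $\hat K$ within $1/n$ of that infimum. Its vectors $\hat\theta_k=(\hat\beta^\top,\hat\rho_k^\top)^\top$ are our estimators.

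*One-step refinement.* This step is used only for fixed $D$. Let $\varphi$ be a smooth probability density supported in $\mathcal C=[-1,1]^D$, with $\varphi(0)>0$. For a number $\varpi>0$, let
$$
\chi(y)=\exp\{\varpi(y-L)+1/(y-L)\}\,I(y<L).
$$
Put $J=2\hat K-1$. For each multi-index $\gamma$ with $|\gamma|\le J$, let $a_\gamma(y)=\int_y^\infty\chi^{(J-|\gamma|)}(t)\,dt$. Divide $\mathcal C$ into $\lceil n^{1/(2D)}\rceil^D$ equal cubes. On each cube, regress $\hat\omega_ia_\gamma(Y_i^*)$ by least squares on the polynomials of degree at most $D$ in $w_i$, and call the fitted function $\hat r_\gamma$. For a polynomial $P(\theta)=\sum_{|\gamma|\le J}P_\gamma\theta^\gamma$, set
$$
\hat{\mathcal L}(P)=\sum_\gamma P_\gamma\int\hat r_\gamma(w)\,(-\partial)^\gamma\varphi(w)\,dw .
$$
With $\hat{\mathcal L}$ applied coordinatewise, the refined estimator is
$$
\tilde\theta_k=\frac{\hat{\mathcal L}(\theta\hat P_k)}{\hat{\mathcal L}(\hat P_k)},\qquad \hat P_k(\theta)=\prod_{l\ne k}\|\theta-\hat\theta_l\|^2.\tag{2.3}
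$$
Lemma 4 will show that $\hat{\mathcal L}$ estimates integration against a signed measure on $\{\theta_1,\dots,\theta_K\}$. The factor $\hat P_k$ removes every atom except the $k$th.

## 3 Algorithm

The RISA-ADMM iterations of XLZ apply to (2.1) once their weights are replaced by $\hat\omega_i$. The other estimators are computed in three steps.

1. For fixed $\theta'_1,\dots,\theta'_k$, minimize (2.2) over the measures $\pi'_l\,dF'_l$. This is a finite linear program. Indeed, $\mathcal A$ cuts the sample in finitely many ways, and by monotonicity only values and left limits at the $Y_j^*$, and the left limit at $L$, matter.
2. Minimize the resulting value over $\theta'_1,\dots,\theta_k'$. Do this for $k=1,2,\dots$ until it is at most $t_n$.
3. If a limit law is wanted, apply (2.3).

Step 2 is a nonconvex search, and we do not claim that the procedure runs in polynomial time. The results below hold for every near-minimizer, so no choice among solutions is left to an oracle.

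## 4 Theoretical results

We begin with the oracle estimator. In Theorems 1 and 2 the covariates and the partition are nonrandom, and $p,q,K$ may grow with $n$.

**Condition 1.** The penalty $p(t,\lambda)$ is nondecreasing and concave in $t\ge0$, vanishes at $0$ with right derivative $\lambda$, and is constant for $t\ge c_0\lambda$.

**Condition 2.** The $C_i$ are i.i.d. and independent of all other variables. Their law is carried by $(0,\nu]$, has no atom below $\nu$, and has $s_0=\mathbb P(C_i=\nu)>0$.

**Condition 3.** The function $\psi$ is bounded and Lipschitz, and the $\varepsilon_i$ are independent. With $e_i=Y_i\wedge L-U_i^\top\phi_0$ and $m_i(t)=\mathbb E\psi(e_i+t)$, we have $t\,m_i(t)\ge c_1t^2$ for all $i$ and $|t|\le1$, where $c_1>0$.

**Condition 4.** For all $k$ and all unit $u\in\mathbb R^D$, we have $\sum_{i\in G_k}|w_i^\top u|\gtrsim|G_k|$ and $\sum_{i\in G_k}(w_i^\top u)^2\lesssim|G_k|$.

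**Condition 5.** Uniformly in $i,k,t$ and unit $u$, we have $|m_i(t)-\dot m_i(0)t|\lesssim t^2$, $\mathbb E\psi(e_i)^2\gtrsim1$ and $\sum_{i\in G_k}(w_i^\top u)^4\lesssim|G_k|$.

Conditions 1 and 2 are those of XLZ. For Condition 3, take the Huber loss and i.i.d. errors with $\mathbb E\psi(\varepsilon_i)=0$ and $\mathbb P(|\varepsilon_i|<\tau)>0$. Then $m(t)=\mathbb E\psi(\varepsilon_i+t)$ satisfies the required inequality, and Condition 3 holds in each of two cases.

- If $T_i<\nu$ almost surely, then $m_i=m$.
- If $U_i^\top\phi_0\le L-\tau$, then $m_i(t)=m(t)$ for $t\ge0$ and $m_i(t)\le m(t)$ for $t<0$. Here the tails are arbitrary.

The first two parts of Condition 5 then hold if the errors have a bounded density and, in the second case, $L-\tau-U_i^\top\phi_0\gtrsim1$. For bounded covariates of fixed dimension, Condition 4 says that the normalized Gram matrices of the subgroups are uniformly nonsingular.

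The next result shows that the change of weights is necessary.

**Proposition 1.** *Assume Condition 2. Let $K=1$, $p=0$ and $z_i=1$, with a fixed intercept $\rho_{01}$. Take the Huber loss and i.i.d. errors with a symmetric, everywhere positive density. Then there is $c>0$ such that the oracle estimator with the weights $\Delta_i/\hat S(T_i^*)$ of XLZ is below $\rho_{01}-c$ with probability tending to one. The same holds with $S$ in place of $\hat S$, so their assumption on the estimating function fails.*

Let $\Lambda=-\log S$ on $[0,\nu)$; time integrals always exclude the point $\nu$. Put $\mathbf g_n(t)=\sum_i\mathbb E\{\psi(e_i)I(T_i\ge t)\}U_i$ and $V_n=\sum_i\dot m_i(0)U_iU_i^\top$. Define $\mathcal V_n=V_n^{-1}\Sigma_nV_n^{-1}$, where
$$
\Sigma_n=\sum_{i=1}^n\mathbb E\Big\{\frac{\psi(e_i)^2}{S((T_i\wedge\nu)-)}\Big\}U_iU_i^\top-\int_0^\nu\frac{\mathbf g_n(t)\mathbf g_n(t)^\top}{\sum_i\mathbb P(T_i\ge t)}\,\frac{d\Lambda(t)}{S(t)}.\tag{4.1}
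$$

**Theorem 1.** *Assume Conditions 2–4 and $\zeta_n:=\{(p+q+\log K)/G_{\min}\}^{1/2}\to0$. Then an oracle estimator exists with probability tending to one, and*
$$
\|\hat\beta^{or}-\beta_0\|+\max_i\|\hat\alpha_i^{or}-\alpha_{0i}\|=O_P(\zeta_n),\qquad n\|\hat\beta^{or}-\beta_0\|^2+\|\hat\alpha^{or}-\alpha_0\|^2=O_P(d).
$$
*If also Condition 5 holds and $d(\max_i\|w_i\|^2+\log K)=o(G_{\min})$, then for any unit vectors $\mathbf a_n\in\mathbb R^d$,*
$$
\mathbf a_n^\top\mathcal V_n^{-1/2}(\hat\phi^{or}-\phi_0)\xrightarrow{d}N(0,1).
$$

**Remark 1.** Theorem 1 gives $\|\hat\phi^{or}-\phi_0\|=O_P(\sqrt{d/G_{\min}})$, and
$$
\zeta_n\le\sqrt{d/G_{\min}}\le n^{-r}K^{-1/2}\xi_n .
$$
For bounded covariates of fixed dimension and equal subgroups, it gives consistency when $K\log K=o(n)$ and normality when $K^2\log K=o(n)$. Neither rate can be improved in general: for $p=0$, $z_i=1$ and normal errors, they are the minimax rates for $K$ normal means without censoring. If $d(p+q)=o(G_{\min})$, the rate $\sqrt{d/G_{\min}}$ also holds under the design condition of XLZ in place of Condition 4 (Appendix B).

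**Remark 2.** The variance in XLZ lacks the second term of (4.1), which is the known gain from estimating the weights (Robins and Rotnitzky, 1992). This term is not negligible. In an intercept-only model it has order $n$ whenever censoring occurs in the interior of the support of $T_i$. XLZ also state normality for some $p\gg\sqrt n$, a range we do not cover. Their proof bounds the remainder only by $o(\xi_n)$, and $\xi_n$ is of larger order than the standard deviation.

**Theorem 2.** *Assume Conditions 1–4 and $\zeta_n\to0$. If $\lambda\gg\max_i\|z_i\|/G_{\min}$ and $b_n-c_0\lambda\gg\zeta_n$, then $(\hat\alpha^{or},\hat\beta^{or})$ is a local minimizer of (2.1) with probability tending to one.*

The proof follows Ma and Huang (2017) and XLZ, and the wider range comes from Theorem 1. We now turn to the estimators that do not know the partition. For them, Conditions 1 and 3–5 are dropped.

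**Condition 6.** $K$ is fixed, $\max_k\|\theta_k\|\lesssim1$, and the $\theta_k$ are supported on a common set of at most $s$ coordinates. The $w_i$ are i.i.d. The errors are independent of each other and of the covariates, and $\varepsilon_i$ has distribution function $F_k$ for $i\in G_k$. The $F_k$ do not depend on $n$, and $F_k(L-)>0$.

**Condition 7.** For every matrix $V$ with $j\le2K$ orthonormal columns, $V^\top w_i$ has a density $g_V$. On the unit ball of $\mathbb R^j$, $g_V$ is bounded away from zero and has bounded continuous derivatives up to order $2K+1$, uniformly in $V$ and $n$.

The partition is nonrandom, or independent of the covariates and conditioned upon. Intercepts are absorbed in the $F_k$. The only requirement on $F_k$ is that a subject with $w_i=0$ can fail before the study ends. Condition 7 holds for centered normal and multivariate $t$ vectors, including Cauchy vectors, whose scale matrices have eigenvalues bounded away from $0$ and $\infty$. It also holds for any vector with a bounded second-moment matrix plus an independent $N(0,cI)$ term. The estimator does not use the covariate law.

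Put
$$
\delta_n=\sqrt{\frac{s\log(eD/s)}n},\qquad \bar b_n=b_n\wedge1,\qquad\kappa_n=\frac{G_{\min}}n\,\bar b_n^{\,2K-2}.
$$

**Theorem 3.** *Assume Conditions 2, 6 and 7, and $\delta_n\ll t_n\ll\kappa_n$. Then $\mathbb P(\hat K=K)\to1$. If also $\delta_n\ll\kappa_n\bar b_n$, then after relabeling*
$$
\|\hat\beta-\beta_0\|+\max_k\|\hat\rho_k-\rho_{0k}\|=O_P(\delta_n/\kappa_n).
$$

For subgroups of comparable size and fixed separation, the rate is $\delta_n$. This is the rate of sparse linear regression with known memberships, normal errors and no censoring.

**Theorem 4.** *Assume Conditions 2, 6 and 7, with $D$, the distinct vectors $\theta_k$ and the law of $w_i$ fixed. Suppose that $w_i$ has a continuous positive density $g$ on $\mathcal C$. Let the memberships be i.i.d. with probabilities $\pi_k>0$, and let $n^{-1/2}\ll t_n\ll1$. Then, for all but countably many $\varpi>0$ and after relabeling,*
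$$
\sqrt n(\tilde\theta_k-\theta_k)\xrightarrow{d}N(0,\Gamma_k),\qquad k=1,\dots,K,
$$
*with $\Gamma_k$ given in (C.4). It is nonsingular if some $F_l$ has support $\mathbb R$.*

The exceptional values are avoided almost surely by drawing $\varpi$ from a continuous distribution.

**Remark 3.** Assumptions beyond those of Theorem 2 are unavoidable here. First let $z_i=1$. Two subgroups with $\alpha_{0i}=\pm1$ assigned by fair coins produce the same data as one subgroup with errors $\varepsilon_i+\alpha_{0i}$, so $z_i$ must vary. Next let $p=0$, let $z_i$ be uniform on $[-1,1]$, let $\mathbb P(\varepsilon_i\le u)=e^u$ for $u\le0$, and let $L=-1$. Draw $\alpha_{0i}=\pm1$ with $\mathbb P(\alpha_{0i}=1\mid z_i=z)=e^z/(1+e^z)$. For $y\le L$,
$$
\mathbb P(Y_i\le y\mid z_i=z)=\frac{e^ze^{y-z}+e^{y+z}}{1+e^z}=e^y,
$$
exactly as when all $\alpha_{0i}=0$. Hence the independence of memberships and covariates cannot simply be dropped.

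For the lower bounds, let $\mathcal P(K,N,b)$ be the class of models in Condition 6 with $w_i\sim N(0,I)$, standard logistic errors, $\max_k\|\theta_k\|\le2$, $G_{\min}\ge N$ and $b_n\ge b$. The censoring law is any fixed law satisfying Condition 2. Call a rate $\epsilon_n$ *unimprovable* over a class if, for some $c>0$ and all large $n$, every estimator of the set $\{\rho_{01},\dots,\rho_{0K}\}$ has Hausdorff error at least $c\epsilon_n$, with probability at least $c$, under some member of the class.

**Theorem 5.** *The following statements hold even if all failure times are revealed.*

*(i) If $2\le s\le q$ and $\sqrt{ns\log(eq/s)}\ll N\le n/4$, the rate $\sqrt{ns\log(eq/s)}/N$ is unimprovable over $\mathcal P(2,N,1)$.*

*(ii) For each $K\ge2$ there is $c_K>0$ with the following properties. If $b\ll n^{-1/(4K-4)}$, no estimator of the number of subgroups is uniformly consistent over $\mathcal P(K,c_Kn,b)\cup\mathcal P(K-1,c_Kn,b)$. If $n^{-1/(4K-2)}\ll b\ll1$, the rate $n^{-1/2}b^{-(2K-2)}$ is unimprovable over $\mathcal P(K,c_Kn,b)$.*

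Part (i) matches Theorem 3 in $n$, $s$, $D$ and $G_{\min}$ when $p\lesssim q$. Thus the form $\sqrt{nd}/G_{\min}$, familiar from the fusion literature, is loose for the oracle but is the true rate when memberships are unknown. Part (ii) matches both conclusions of Theorem 3 in fixed dimension with subgroups of comparable size.

## 5 Discussions

We have sharpened the oracle theory for heterogeneous AFT models and shown that the number of subgroups and their coefficients can be estimated without an oracle. This does not require classifying individual subjects, which is impossible when the subgroups overlap.

The results have limits. Our bounds hold in probability, whereas XLZ state almost sure bounds. Theorem 3 requires fixed $K$ and continuous covariates, and Theorem 4 requires fixed dimension and makes no claim of efficiency. We have not studied numerical performance. Fast algorithms are a separate question, and the computational barriers of Fan et al. (2018) suggest that the sparse rate may be out of their reach. Discrete covariates and covariate-dependent censoring are natural next steps.

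---

# Supplementary Material

Appendix A proves two lemmas on the weights and then Proposition 1. Appendix B treats the oracle estimator, Appendix C the estimators without an oracle, and Appendix D the lower bounds.

We repeatedly use the following maximal inequality. Let $X_i$ be independent, let $|a_i(X_i)|\le\bar a_i$, and let $\mathcal S$ be a class of sets of VC dimension at most $j\ge1$. Then
$$
\mathbb E\sup_{A\in\mathcal S}\Big|\sum_i\big[a_i(X_i)I(X_i\in A)-\mathbb E\{a_i(X_i)I(X_i\in A)\}\big]\Big|\lesssim\Big(j\sum_i\bar a_i^2\Big)^{1/2}.\tag{VC}
$$
It follows from symmetrization, Dudley's bound and the uniform covering bound for VC classes (van der Vaart and Wellner, 1996, Sections 2.2, 2.3 and 2.6).

## Appendix A: Proof of Proposition 1

Let $\tilde T_i=T_i\wedge\nu$ and $\omega_i=\Delta_i^\nu/S(\tilde T_i-)$. Then $\omega_i\le1/s_0$, and $\omega_i$ has mean one given the failure times and covariates. Define
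$$
R_i(t)=I(T_i\ge t,\,C_i\ge t),\quad N_i(t)=I(C_i\le t,\,C_i<\tilde T_i),\quad M_i(t)=N_i(t)-\int_0^tR_i\,d\Lambda,
$$
and let $R,N,M$ be their sums over $i$. Given the failure times, the $M_i$ are orthogonal martingales with $d\langle M_i\rangle=R_i\,d\Lambda$. Almost surely, no censoring time below $\nu$ is tied with another time.

**Lemma 1.** *Under Condition 2, $\max_i\hat\omega_i=O_P(1)$ and $\sum_i(\hat\omega_i-\omega_i)^2=O_P(1)$.*

*Proof.* Condition on the failure times and put $r(t)=\#\{i:T_i\ge t\}$. For $t<\nu$, $R(t)$ is binomial with parameters $r(t)$ and $S(t)\ge s_0$. If $r(t)\ge1$, then
$$
\mathbb E\{I(R(t)>0)/R(t)\}\le2\,\mathbb E\{1/(R(t)+1)\}\le2/\{s_0r(t)\}.
$$
The processes $A(t)=\int_0^tdM/R$ and $B(t)=\int_0^tdN/R^2$ therefore satisfy
$$
\mathbb EA(t)^2=\mathbb EB(t)\le\frac2{s_0}\int_0^t\frac{I(r>0)}r\,d\Lambda.\tag{A.1}
$$
Since $\Lambda(\nu-)<\infty$, Doob's inequality gives $\sup|A|+\sup B=O_P(1)$. Moreover,
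$$
\sum_i\int_0^{\tilde T_i}\frac{d\Lambda}r=\int_0^\nu I(r>0)\,d\Lambda\le\Lambda(\nu-),
$$
so $\sum_i\{A(\tilde T_i-)^2+B(\tilde T_i-)\}=O_P(1)$.

If $R(t)\ge1$, every censoring before $t$ occurred with at least two subjects at risk. Because $0\le-\log(1-x)-x\le x^2$ for $0\le x\le1/2$,
$$
0\le\log\{S(t-)/\hat S(t-)\}-A(t-)\le B(t-)\qquad\text{whenever }R(t)\ge1.\tag{A.2}
$$
If $\Delta_i^\nu=1$, then $R(\tilde T_i)\ge1$. Hence $|\hat\omega_i-\omega_i|\le O_P(1)\{|A(\tilde T_i-)|+B(\tilde T_i-)\}$, with a factor that is the same for all $i$. Both claims follow. ∎

**Lemma 2.** *Assume Condition 2. Let the triples $(T_i,f_i,g_i)$ be independent of each other and of the censoring times. Suppose that $\mathbb Ef_i=0$ and $|f_i|+|g_i|\lesssim|\ell_i|$, where $\ell\in\mathbb R^n$ is a nonrandom unit vector with $\max_i|\ell_i|\to0$. Put $\mu_j(t)=\sum_i\mathbb E\{g_i^jI(T_i\ge t)\}$ for $j=0,1,2$, and*
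$$
\sigma_n^2=\sum_i\mathbb Ef_i^2+\int_0^\nu\Big(\mu_2-\frac{\mu_1^2}{\mu_0}\Big)\frac{d\Lambda}S .
$$
*Then $\sigma_n^2$ is bounded, and $\sum_if_i+\sum_i(\hat\omega_i-1)g_i\xrightarrow{d}N(0,\sigma^2)$ along every subsequence on which $\sigma_n^2\to\sigma^2$.*

*Proof.* Boundedness follows from $\mu_1^2/\mu_0\le\mu_2\lesssim1$. Let $W(t)=\sum_ig_i\{1-N_i(t)\}/\hat S(T_i\wedge t)$. Then $W(0)=\sum_ig_i$ and $W(\nu-)=\sum_i\hat\omega_ig_i$, and $W$ changes only at censoring times. Write $X_j(t)=\sum_ig_i^jR_i(t)$, so that $X_0=R$. If subject $i$ is censored at $t$ and $R(t)\ge2$, the jump of $W$ is
$$
Z_i(t)=\frac{R(t)}{R(t)-1}\cdot\frac{X_1(t)/X_0(t)-g_i}{\hat S(t-)}.
$$
Set $Z_i=0$ when $R\le1$. At most one censoring occurs with $R=1$, and by (A.2) its jump is $O_P(\max_i|\ell_i|)$. Since $\sum_iR_iZ_i=0$,
$$
\sum_if_i+\sum_i(\hat\omega_i-1)g_i=\sum_if_i+\sum_i\int_0^\nu Z_i\,dM_i+o_P(1).
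$$

Reveal the triples one at a time, and then let time run. The two sums on the right form a single square integrable martingale. By (A.2), its jumps have a predictable bound that is uniformly $o_P(1)$, so the Lindeberg condition holds. Its predictable variation is
$$
\sum_i\mathbb Ef_i^2+\int_0^\nu I(R\ge2)\Big(\frac R{R-1}\Big)^2\,\frac{X_2-X_1^2/X_0}{\hat S(t-)^2}\,d\Lambda(t).
$$
By the martingale central limit theorem (Andersen et al., 1993, Theorem II.5.1), it suffices to show that this equals $\sigma_n^2+o_P(1)$.

The integrand is $O_P(1)$ uniformly in $t$, and $\Lambda$ is finite. It is therefore enough to show that the integrand differs from $(\mu_2-\mu_1^2/\mu_0)/S$ by $o_P(1)$ along any sequence of time points. Passing to subsequences leaves two cases.

If $\mu_0$ is bounded, then $R=O_P(1)$ and both expressions are $O_P(\max_i\ell_i^2)$.

If $\mu_0\to\infty$, then $X_0/(S\mu_0)\to1$ and $r(t)\to\infty$ in probability. As $r$ is nonincreasing, (A.1) and (A.2) give $\hat S(t-)/S(t)\to1$ in probability. Also $\mathbb EX_j=S\mu_j$, $\operatorname{var}X_1\lesssim1$ and $\operatorname{var}X_2\to0$. Hence $X_2-X_1^2/X_0=S(\mu_2-\mu_1^2/\mu_0)+o_P(1)$, as required. ∎

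**Proof of Proposition 1.** Almost surely the weights of XLZ equal $\hat\omega_iI(Y_i<L)$. By Lemma 1 and the law of large numbers, their score at $a$, divided by $n$, converges in probability to $\mu(a)=\mathbb E\{\psi(Y_1-a)I(Y_1<L)\}$. The same is true with $S$ in place of $\hat S$. By symmetry and positivity of the density,
$$
\mu(\rho_{01})=-\mathbb E\{\psi(\varepsilon_1)I(\varepsilon_1>|L-\rho_{01}|)\}<0 .
$$
Continuity gives $\mu(\rho_{01}-c)<0$ for some $c>0$. The score is continuous and nonincreasing in $a$. Once a failure is observed, it is positive for very negative $a$. So with probability tending to one it has a root, and all its roots lie below $\rho_{01}-c$. ∎

## Appendix B: Proofs of Theorems 1 and 2

**Lemma 3.** *Assume Conditions 2 and 3. Let $\mathcal I\subset\{1,\dots,n\}$, and let $E\subset\mathbb R^{\mathcal I}$ be a subspace of dimension at most $j\ge1$. For $t>0$, with probability at least $1-e^{-t}$,*
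$$
\sup_{v,\ell\in E,\ \|\ell\|=1}\Big|\sum_{i\in\mathcal I}\ell_i\{\omega_i\psi(e_i-v_i)-m_i(-v_i)\}\Big|\lesssim\sqrt{j+t}.
$$

*Proof.* Fix $\ell$. The summands are centered, and $\psi(x)=\psi(-\infty)+\int I(x>y)\,d\psi(y)$ with $d\psi$ a finite measure. The sets $\{(i,e):e-v_i>y\}$, for $v\in E$ and $y\in\mathbb R$, have VC dimension at most $j+2$. By (VC), the supremum over $v$ has mean $\lesssim\sqrt j$. Changing the $i$th observation changes it by $\lesssim|\ell_i|$. By the bounded differences inequality, it exceeds its mean by $x$ with probability at most $e^{-cx^2}$. Take a union bound over a $1/2$-net of the unit sphere of $E$ with at most $5^j$ points. The supremum over the sphere is at most twice the maximum over the net. ∎

**Proof of Theorem 1.** For a parameter value $\phi$, put $a_0=\beta-\beta_0$, $a_k=\rho_k-\rho_{0k}$, $u_k=(a_0^\top,a_k^\top)^\top$ and $v=U(\phi-\phi_0)$. Then $v_i=w_i^\top u_k$ for $i\in G_k$. Let $\mathcal E_i(v)=\hat\omega_i\psi(e_i-v_i)-m_i(-v_i)$. Since $Y_i^*=Y_i\wedge L$ when $\hat\omega_i\ne0$, the oracle loss has gradient $-\sum_i\{m_i(-v_i)+\mathcal E_i(v)\}U_i$.

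*Step 1: noise and curvature.* Apply Lemma 3 to the column space of $U$. Apply it also to each space $\{(w_i^\top u)_{i\in G_k}:u\in\mathbb R^D\}$, with $t$ increased by $\log K$. By Lemma 1, replacing $\omega_i$ by $\hat\omega_i$ changes all these suprema by at most a common $O_P(1)$ quantity. With Condition 4, we obtain $\eta_0=O_P(\sqrt d)$ and $\eta=O_P(\zeta_n)$ such that, for all $\phi$, $k$ and $u$,
$$
\Big|\sum_iv_i\mathcal E_i(v)\Big|\le\eta_0\|v\|,\qquad\Big|\sum_{i\in G_k}(w_i^\top u)\,\mathcal E_i(v)\Big|\le\eta\,|G_k|\,\|u\|.\tag{B.1}
$$
Each $m_i$ is nondecreasing, so $t\,m_i(t)\ge c_1(t^2\wedge|t|)$ for all $t$. The function $t^2\wedge|t|$ is within a factor two of the convex Huber function with $\tau=1$. Jensen's inequality and Condition 4 thus give
$$
\sum_{i\in G_k}(-w_i^\top u)\,m_i(-w_i^\top u)\ge c\,|G_k|\,\|u\|\,(\|u\|\wedge1).\tag{B.2}
$$

*Step 2: rates.* The inner product of the gradient with $\phi-\phi_0$ is
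$$
\sum_i(-v_i)\{m_i(-v_i)+\mathcal E_i(v)\}\ge\sum_k|G_k|\,\|u_k\|\,\{c(\|u_k\|\wedge1)-\eta\}.\tag{B.3}
$$
Work on the event $\eta<c/2$, whose probability tends to one. The right side tends to infinity with $\|\phi\|$, so the convex loss has a minimizer. At any minimizer the left side is zero. Hence $c(\|u_k\|\wedge1)\le\eta$ for at least one $k$, and so $\|a_0\|\le\eta/c$.

Now take any $k$, and multiply the gradient with respect to $\rho_k$ by $a_k$. Use (B.1) and (B.2) with $u=(0^\top,a_k^\top)^\top$. The bound $|m_i(-v_i)-m_i(-z_i^\top a_k)|\lesssim|x_i^\top a_0|$, the Cauchy–Schwarz inequality and Condition 4 give
$$
0\ge|G_k|\,\|a_k\|\,\{c(\|a_k\|\wedge1)-c'\|a_0\|-\eta\}.
$$
Therefore $\max_k\|u_k\|=O_P(\zeta_n)$. When this maximum is at most one, the vanishing of the left side of (B.3), together with (B.2) and the first part of (B.1), yields
$$
\sum_k|G_k|\|u_k\|^2\lesssim\eta_0\|v\|\lesssim\eta_0\Big(\sum_k|G_k|\|u_k\|^2\Big)^{1/2}.
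$$
The left side equals $n\|\hat\beta^{or}-\beta_0\|^2+\|\hat\alpha^{or}-\alpha_0\|^2$, which is therefore $O_P(d)$. Also $\|v\|=O_P(\sqrt d)$.

*Step 3: normality.* Let $\Pi$ be the projection onto the column space of $U$, and let $h_*=\max_i\Pi_{ii}$. By Condition 4, the smallest eigenvalue of $U^\top U$ is $\gtrsim G_{\min}$, and $D\lesssim\max_i\|w_i\|^2$. The growth assumption thus gives $dh_*\to0$ and $d\zeta_n^2\to0$.

Take nonzero $\mathbf a\in\mathbb R^d$, scaled so that $\ell=UV_n^{-1}\mathbf a$ has unit norm. Then $\ell_i^2\le h_*$ and $\sum_i\ell_i\dot m_i(0)v_i=\mathbf a^\top(\hat\phi^{or}-\phi_0)$. Write $\psi_i^\Delta=\psi(e_i-v_i)-\psi(e_i)$. The equation $\sum_i\ell_i\hat\omega_i\psi(e_i-v_i)=0$ becomes
$$
\mathbf a^\top(\hat\phi^{or}-\phi_0)=\sum_i\ell_i\hat\omega_i\psi(e_i)+\mathcal R_1+\mathcal R_2+\mathcal R_3,
$$
where
$$
\mathcal R_1=\sum_i\ell_i(\hat\omega_i-\omega_i)\psi_i^\Delta,\quad \mathcal R_2=\sum_i\ell_i\{\omega_i\psi_i^\Delta-m_i(-v_i)\},\quad \mathcal R_3=\sum_i\ell_i\{m_i(-v_i)+\dot m_i(0)v_i\}.
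$$
By Lemma 1, $\mathcal R_1=O_P(\sqrt{dh_*})$. For $\mathcal R_2$, fix $x>0$ and take the supremum over $v$ in the column space of $U$ with $\|v\|\le x\sqrt d$. Let $\sigma_i$ be independent random signs. Symmetrization and the contraction principle bound the expected supremum by a constant times
$$
\mathbb E\sup_v\Big|\sum_i\sigma_i\ell_iv_i\Big|\le x\sqrt d\,\Big(\sum_i\ell_i^2\Pi_{ii}\Big)^{1/2}\le x\sqrt{dh_*}.
$$
By Condition 5,
$$
|\mathcal R_3|\lesssim\Big(\sum_iv_i^4\Big)^{1/2}\lesssim\Big(\sum_k|G_k|\|u_k\|^4\Big)^{1/2}=O_P(\zeta_n\sqrt d).
$$
All three remainders are thus $o_P(1)$.

Apply Lemma 2 with $f_i=g_i=\ell_i\psi(e_i)$. Here $\sigma_n^2\ge\sum_i\mathbb Ef_i^2\gtrsim1$. The identity $1+\int_0^{\tilde T_i}d\Lambda/S=1/S(\tilde T_i-)$ shows that $\sigma_n^2=\mathbf a^\top\mathcal V_n\mathbf a$. In particular $\mathcal V_n$ is positive definite, and choosing $\mathbf a$ proportional to $\mathcal V_n^{-1/2}\mathbf a_n$ completes the proof. ∎

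We also verify the last claim of Remark 1. The design condition of XLZ gives $\max_i\|w_i\|^2\lesssim D$ and a smallest eigenvalue of $U^\top U$ that is $\gtrsim G_{\min}$. So $dh_*\to0$ when $dD=o(G_{\min})$. The first part of (B.1) does not use Condition 4. On the sphere $\|v\|=1+\eta_0/c_1$, we have $\max_i|v_i|\le\sqrt{h_*}\|v\|\le1$ with probability tending to one. There the left side of (B.3) is at least $c_1\|v\|^2-\eta_0\|v\|>0$. By convexity all minimizers lie inside this sphere, which gives the rate.

**Proof of Theorem 2.** By Theorem 1, with probability tending to one the $\hat\rho_k^{or}$ are more than $c_0\lambda$ apart. Take $(\alpha,\beta)$ close to the oracle estimator, and let $\bar\alpha$ replace each $\alpha_i$ by its subgroup average. In a small enough neighborhood, every between-group penalty term equals its constant value at both $\alpha$ and $\bar\alpha$. Every within-group term at $\alpha$ is at least $\lambda\|\alpha_i-\alpha_j\|/2$. The loss $h$ is Lipschitz, and
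$$
\sum_{i\in G_k}\|\alpha_i-\bar\alpha_i\|\le\frac2{|G_k|}\sum_{i<j\in G_k}\|\alpha_i-\alpha_j\|.
$$
Hence
$$
Q_n(\alpha,\beta;\lambda)-Q_n(\bar\alpha,\beta;\lambda)\ge\Big(\frac\lambda2-\frac{c\max_i\hat\omega_i\|z_i\|}{G_{\min}}\Big)\sum_k\sum_{i<j\in G_k}\|\alpha_i-\alpha_j\|.
$$
By Lemma 1, the factor in parentheses is positive with probability tending to one. Finally, $Q_n(\bar\alpha,\beta;\lambda)\ge Q_n(\hat\alpha^{or},\hat\beta^{or};\lambda)$, since the penalties agree and the oracle estimator minimizes the loss among groupwise constant vectors. ∎

## Appendix C: Proofs of Theorems 3 and 4

Let $J=2K-1$. Let $\Phi(v,y)$ be a Schwartz function on $\mathbb R^j\times\mathbb R$. For a polynomial $P$ on $\mathbb R^j$ of degree at most $J$, define
$$
\Psi_P=\sum_\gamma P_\gamma\,(-\partial_v)^\gamma\partial_y^{J-|\gamma|}\Phi .
$$

**Lemma 4.** *For every bounded measurable $F$ and every $\theta\in\mathbb R^j$,*
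$$
\iint\Psi_P(v,y)F(y-v^\top\theta)\,dv\,dy=P(\theta)\iint\partial_y^J\Phi(v,y)\,F(y-v^\top\theta)\,dv\,dy .
$$

*Proof.* For any Schwartz function $\tilde\Phi$, the substitution $y=t+v^\top\theta$ turns $(\partial_{v_l}+\theta_l\partial_y)\tilde\Phi$ into a derivative in $v_l$ at fixed $t$. Its integral against $F(t)$ is zero. Thus each factor $-\partial_{v_l}$ may be replaced by $\theta_l\partial_y$ under the integral. ∎

**Lemma 5.** *Let $1\le j\le2K$. Let $f$ on $\mathbb R^j$ be supported in the unit ball, with continuous derivatives of orders $0,\dots,2K+1$ bounded by one. Then $f(v)=\int I(u^\top v\le t)\,\mu(du,dt)$ for all $v\in\mathbb R^j$, where the complex measure $\mu$ has total variation bounded in terms of $K$ only.*

*Proof.* The Fourier transform satisfies $|\hat f(x)|+\|\nabla\hat f(x)\|\lesssim(1+\|x\|)^{-j-1}$. Inversion in polar coordinates gives $f(v)=\int_{\|u\|=1}f_u(u^\top v)\,du$, where
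$$
f_u(t)=(2\pi)^{-j}\int_0^\infty r^{j-1}\hat f(ru)e^{\mathrm irt}\,dr .
$$
By the Riemann–Lebesgue lemma, $f_u(t)\to0$ as $t\to\infty$. The function $r\mapsto r^j\hat f(ru)I(r>0)$ is continuous at zero, and it and its derivative are bounded in $L^2(\mathbb R)$ uniformly in $u$. By Plancherel's theorem, $f_u$ is absolutely continuous and $(1+|t|)f_u'(t)$ is bounded in $L^2$. So $f_u'$ is bounded in $L^1$. Now use $f_u(u^\top v)=-\int I(u^\top v\le t)f_u'(t)\,dt$. ∎

Let $\mathcal M_0$ be the true model, with $\pi_k=|G_k|/n$, and write $H_0=H_{\mathcal M_0}$. For $w$ distributed as $w_i$, put
$$
\mathcal D(\mathcal M)=\sup_{A\in\mathcal A,\;y<L}\big|\mathbb E[I(w\in A)\{H_0(y\mid w)-H_{\mathcal M}(y\mid w)\}]\big|.
$$

**Lemma 6.** *Under Conditions 6 and 7, for every candidate $\mathcal M$ of order $k'\le K$ and every $k\le K$,*
$$
\pi_k\,\bar b_n^{\,K-1}\prod_{l=1}^{k'}\big(\|\theta_k-\theta_l'\|\wedge1\big)\lesssim\mathcal D(\mathcal M).
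$$
*The constant does not depend on $\mathcal M$, $n$, $s$ or $D$.*

*Proof.* Let $\mathcal T$ be the list consisting of the $\theta_l$ with $l\ne k$ and all the $\theta_l'$. It has at most $J$ entries. We may assume that none equals $\theta_k$, since otherwise the left side is zero. Let the columns of $V$ be an orthonormal basis of the span of $\theta_k$ and $\mathcal T$. Then $V$ has $j\le2K$ columns and at most $2s$ nonzero rows. Both $H_0$ and $H_{\mathcal M}$ depend on $w$ only through $v=V^\top w$. We work in these coordinates, which preserve norms on the span.

*Choice of $P$.* Define
$$
P(\theta)=\prod_{\eta\in\mathcal T}\frac{(\theta_k-\eta)^\top(\theta-\eta)}{\|\theta_k-\eta\|\,(1+\|\eta\|)} .
$$
This polynomial vanishes on $\mathcal T$, and its coefficients are bounded in terms of $K$. Since $1+\|\eta\|\lesssim1+\|\theta_k-\eta\|$,
$$
P(\theta_k)\gtrsim\prod_{\eta\in\mathcal T}(\|\theta_k-\eta\|\wedge1)\ge\bar b_n^{\,K-1}\prod_l(\|\theta_k-\theta_l'\|\wedge1).
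$$

*Choice of $\Phi$.* Fix $L'<L$ with $F_k(L'-)>0$. There is a smooth $\chi_k$ with compact support in $(-\infty,L')$ such that $c_k^*=\int\chi_k^{(J)}F_k\ne0$. Otherwise the $J$th distributional derivative of $F_k$ would vanish on $(-\infty,L')$, so $F_k$ would be a polynomial there. A polynomial tending to zero at $-\infty$ is zero, contrary to the choice of $L'$.

Let $\varphi_j$ be a fixed smooth probability density on $\mathbb R^j$, supported in a small ball around the origin. Take the radius below one and so small that $|v^\top\theta_k|<L-L'$ on the ball for all $n$. Put $\Phi(v,y)=\varphi_j(v)\chi_k(y-v^\top\theta_k)$. Then $\Psi_P$ is supported in a bounded subset of $\{\|v\|<1,\ y<L\}$. The size of this set and the derivatives of $\Psi_P$ of each order are bounded uniformly in $\mathcal M$ and $n$.

*Conclusion.* Apply Lemma 4 to each term of $H_0-H_{\mathcal M}$. Only the $k$th true component survives, so
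$$
\iint\Psi_P\,(H_0-H_{\mathcal M})\,dv\,dy=\pi_k\,c_k^*\,P(\theta_k).\tag{C.1}
$$
For fixed $y<L$, the integral over $v$ equals $\mathbb E[f_y(V^\top w)\{H_0(y\mid w)-H_{\mathcal M}(y\mid w)\}]$, where $f_y=\Psi_P(\cdot,y)/g_V$. By Condition 7 and Lemma 5, $f_y(V^\top w)$ is a mixture of indicators $I\{(Vu)^\top w\le t\}$ with bounded total variation. These half-spaces belong to $\mathcal A$, so the integral over $v$ is $\lesssim\mathcal D(\mathcal M)$ in absolute value. Integrating over the bounded range of $y$ and comparing with (C.1) proves the lemma. ∎

**Proof of Theorem 3.** *Step 1: uniform deviation.* We claim that
$$
Z_n:=\sup_{\mathcal M}|\mathcal D_n(\mathcal M)-\mathcal D(\mathcal M)|=O_P(\delta_n),\tag{C.2}
$$
where the supremum is over candidates of all orders. Put $s'=2s\wedge D$. On $m>s'$ points, $\mathcal A$ picks out at most $\binom D{s'}\{em/(s'+1)\}^{s'+1}$ subsets. Hence $\mathcal A$, the pairwise intersections of its members, and its products with half-lines all have VC dimension $\lesssim s\log(eD/s)$.

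By Lemma 1, replacing $\hat\omega_i$ by $\omega_i$ in (2.2) costs $O_P(n^{-1/2})$. For $y<L$, the average $n^{-1}\sum_i\omega_iI(w_i\in A,\,Y_i^*\le y)$ has mean $\mathbb E\{I(w\in A)H_0(y\mid w)\}$. By (VC), its deviation is $O_P(\delta_n)$ uniformly in $A$ and $y$. Finally,
$$
I(w\in A)H_{\mathcal M}(y\mid w)=\sum_l\pi_l'\int I(w\in A,\ w^\top\theta_l'\le y-t)\,dF_l'(t)
$$
is a probability mixture of indicators of intersections of two members of $\mathcal A$. So its empirical average also deviates by $O_P(\delta_n)$, uniformly in $A$, $y$ and $\mathcal M$. This proves (C.2).

*Step 2: the number of subgroups.* Since $\mathcal D_n(\mathcal M_0)\le Z_n=o_P(t_n)$, we have $\hat K\le K$ with probability tending to one. The open balls of radius $\bar b_n/2$ around the $\theta_k$ are disjoint. A candidate of order less than $K$ has no vector in at least one of them. For the corresponding $k$, Lemma 6 gives $\mathcal D(\mathcal M)\ge c\kappa_n$. With probability tending to one, therefore, $\mathcal D_n(\mathcal M)\ge c\kappa_n-Z_n>2t_n$ for all such candidates. Hence $\mathbb P(\hat K=K)\to1$.

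*Step 3: the rate.* On $\{\hat K=K\}$ we have $\mathcal D(\hat{\mathcal M})\le2Z_n+1/n$. By Lemma 6, for every $k$,
$$
\frac{G_{\min}}n\,\bar b_n^{\,K-1}\prod_{l=1}^K(\|\theta_k-\hat\theta_l\|\wedge1)=O_P(\delta_n).
$$
If the $k$th ball contained no $\hat\theta_l$, the left side would be $\gtrsim\kappa_n\bar b_n\gg\delta_n$. So with probability tending to one each ball contains exactly one estimate, which we label $\hat\theta_k$. The other $K-1$ factors are at least $\bar b_n/2$. This gives $\kappa_n\|\hat\theta_k-\theta_k\|=O_P(\delta_n)$. ∎

**Proof of Theorem 4.** Theorem 3, applied given the memberships, shows that $\mathbb P(\hat K=K)\to1$ and $\hat\theta_k-\theta_k=O_P(n^{-1/2})$. From now on, $\pi_k$ denotes the membership probability, also in $H_0$, so the pairs $(w_i,Y_i)$ are i.i.d. Take $\Phi(w,y)=\varphi(w)\chi(y)$. By Lemma 4,
$$
\mathcal L(P):=\iint\Psi_PH_0\,dw\,dy=\sum_k\pi_kc_k(\varpi)P(\theta_k),
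$$
where $c_k(\varpi)=\int\chi^{(J)}\bar F_k$ and $\bar F_k(y)=\int\varphi(w)F_k(y-w^\top\theta_k)\,dw$.

*Step 1: the constants $c_k(\varpi)$.* The function $c_k$ is analytic on $\operatorname{Re}\varpi>0$. Let $\chi_1$ denote $\chi$ with $\varpi=1$. Up to a factor of modulus one, $u\mapsto c_k(1+\mathrm iu)$ is the Fourier transform of the tempered distribution $\chi_1\bar F_k^{(J)}$. If $c_k$ vanished identically, then $\bar F_k^{(J)}=0$ on $(-\infty,L)$, and so $\bar F_k=0$ there, as in Lemma 6. This contradicts $\varphi(0)>0$ and $F_k(L-)>0$. Hence all $c_k(\varpi)$ are nonzero for $\varpi$ outside a countable set. Fix such a $\varpi$.

*Step 2: expansion of $\hat{\mathcal L}$.* The cubes have side $\varrho_n\asymp n^{-1/(2D)}$. On a cube with center $w_*$, let $B(w)$ list the monomials of degree at most $D$ in $(w-w_*)/\varrho_n$, beginning with $1$. The matrix $\mathbf G=\varrho_n^{-D}\int BB^\top$, integrated over the cube, is positive definite and the same for all cubes. There are $O(\sqrt n)$ cubes, each with expected count of order $\sqrt n$. By Bernstein's inequality and the continuity of $g$, uniformly over cubes,
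$$
\hat{\mathbf G}:=(n\varrho_n^D)^{-1}\sum_{w_i\text{ in the cube}}B(w_i)B(w_i)^\top=g(w_*)\mathbf G+o_P(1).
$$

Fix $\gamma$ and let $f=(-\partial)^\gamma\varphi$. Then $\int f\hat r_\gamma=n^{-1}\sum_i\varsigma_i\hat\omega_ia_\gamma(Y_i^*)$. Here $\varsigma_i=0$ for $w_i\notin\mathcal C$, and otherwise
$$
\varsigma_i=B(w_i)^\top\hat{\mathbf G}^{-1}\varrho_n^{-D}\int fB=\frac{f(w_i)}{g(w_i)}+o_P(1)
$$
uniformly in $i$. The last equality holds because $\varrho_n^{-D}\int fB$ equals $f(w_*)$ times the first column of $\mathbf G$, up to $o(1)$.

Since $a_\gamma$ vanishes on $[L,\infty)$, we have $\hat\omega_ia_\gamma(Y_i^*)=\hat\omega_ia_\gamma(Y_i)$. The function $r_\gamma(w)=\mathbb E\{a_\gamma(Y_i)\mid w_i=w\}$ has bounded derivatives of every order, because $a_\gamma$ does. The weights $\varsigma_i/n$ integrate piecewise polynomials of degree at most $D$ against $f$ exactly. By Taylor's theorem on each cube,
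$$
\frac1n\sum_i\varsigma_ir_\gamma(w_i)-\int fr_\gamma=O_P(\varrho_n^{D+1})=o_P(n^{-1/2}).
$$

It remains to treat $n^{-1}\sum_i\varsigma_i\{\hat\omega_ia_\gamma(Y_i)-r_\gamma(w_i)\}$. Replacing $\varsigma_i$ by $f(w_i)/g(w_i)$ changes this by $o_P(n^{-1/2})$. With $\omega_i$ in place of $\hat\omega_i$, this follows from the conditional variance given the covariates. The part involving $\hat\omega_i-\omega_i$ is handled by Lemma 1 and the Cauchy–Schwarz inequality. Thus, for each fixed $P$,
$$
\hat{\mathcal L}(P)-\mathcal L(P)=\frac1n\sum_i\big[\hat\omega_iX_P(w_i,Y_i)-\mathbb E\{X_P(w_i,Y_i)\mid w_i\}\big]+o_P(n^{-1/2}),\tag{C.3}
$$
where $X_P(w,y)=g(w)^{-1}\int_y^\infty\Psi_P(w,t)\,dt$ on $\mathcal C$ and $X_P=0$ off $\mathcal C$. The function $X_P$ is bounded, so (C.3) is $O_P(n^{-1/2})$ by Lemma 2.

*Step 3: the limit.* Let $P_k(\theta)=\prod_{l\ne k}\|\theta-\theta_l\|^2$. By (2.3),
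$$
\tilde\theta_k-\theta_k=\hat{\mathcal L}\{(\theta-\theta_k)\hat P_k\}\big/\hat{\mathcal L}(\hat P_k).
$$
The denominator tends to $\pi_kc_k(\varpi)P_k(\theta_k)\ne0$. For $l\ne k$ we have $\hat P_k(\theta_l)=O_P(n^{-1})$, so $\mathcal L\{(\theta-\theta_k)\hat P_k\}=O_P(n^{-1})$. The coefficients of $\hat P_k$ converge to those of $P_k$. Hence the numerator is $(\hat{\mathcal L}-\mathcal L)\{(\theta-\theta_k)P_k\}+o_P(n^{-1/2})$.

Put $X_i=X_{(\theta-\theta_k)P_k}(w_i,Y_i)/\{\pi_kc_k(\varpi)P_k(\theta_k)\}$. For $u\in\mathbb R^D$, apply Lemma 2 to (C.3) with $g_i=n^{-1/2}u^\top X_i$ and $f_i=g_i-\mathbb E(g_i\mid w_i)$. The Cramér–Wold device gives the normal limit, with
$$
\Gamma_k=\mathbb E\operatorname{var}(X_1\mid w_1)+\int_0^\nu\operatorname{var}(X_1\mid T_1\ge t)\,\mathbb P(T_1\ge t)\,\frac{d\Lambda(t)}{S(t)}.\tag{C.4}
$$

Finally, suppose that some $F_l$ has support $\mathbb R$ and $u^\top\Gamma_ku=0$. Let $P=u^\top(\theta-\theta_k)P_k$. By continuity, $X_P(w,y)$ is constant in $y$ for each $w\in\mathcal C$, so $\Psi_P=0$. Taking Fourier transforms shows that a nonzero differential operator with constant coefficients cannot annihilate $\Phi$. Hence $P=0$ and $u=0$. ∎

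## Appendix D: Proof of Theorem 5

Censoring can be simulated from complete data, so we assume that $(w_i,Y_i)$ is observed. Set $\beta_0=0$ and draw the memberships independently. In each construction below, the bound on $G_{\min}$ holds with probability tending to one. A lower bound for the resulting mixtures therefore applies, up to $o(1)$, to some nonrandom partition in the class. The logistic density $f$ satisfies $|f^{(j)}|\lesssim f$ for each $j$, and $e^{-|a|}\le f(y-a)/f(y)\le e^{|a|}$.

We use two standard facts (Tsybakov, 2009, Theorems 2.2 and 2.5). If two laws have bounded Kullback–Leibler divergence, every test between them has maximal error probability bounded away from zero. The same holds for $m\ge3$ laws whose pairwise divergences are at most a sufficiently small multiple of $\log m$.

*Part (i).* There is a set $\mathcal U$ of at least three $(s-1)$-sparse vectors in the unit ball of $\mathbb R^q$, with pairwise distances $\gtrsim1$ and $\log|\mathcal U|\asymp s\log(eq/s)$. This is the sparse Varshamov–Gilbert bound, or a volume bound when $s\asymp q$. Let $\rho_{01}=0$ and $\rho_{02}=\rho_u:=(3/2,0,\dots,0)^\top+\epsilon u$ for $u\in\mathcal U$. Give the second subgroup probability $\pi=2N/n\le1/2$.

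The conditional density of $Y_i$ is $(1-\pi)f(y)+\pi f(y-z^\top\rho_u)\ge f(y)/2$. For $\epsilon\le1/2$, the $\chi^2$ divergence between the laws of one observation under $u$ and $u'$ is at most
$$
2\pi^2\,\mathbb E\int\frac{\{f(y-z^\top\rho_u)-f(y-z^\top\rho_{u'})\}^2}{f(y)}\,dy\lesssim\pi^2\,\mathbb E\big[\{z^\top(\rho_u-\rho_{u'})\}^2e^{2|z^\top\rho_u|+2|z^\top\rho_{u'}|}\big]\lesssim\pi^2\epsilon^2 .
$$
Choose $\epsilon=c\,\pi^{-1}\sqrt{\log|\mathcal U|/n}$ with $c$ small. This tends to zero, so the parameters lie in the class for large $n$. The coefficient sets are $\gtrsim\epsilon$ apart in Hausdorff distance, and the second fact proves (i).

*Part (ii).* Use only the first coordinate of $z_i$. For a finitely supported law $Q$ in a fixed bounded interval, let $p_Q(y\mid z)=\int f(y-bzt)\,dQ(t)$. Suppose that $Q$ and $Q'$ have the same moments up to order $j-1$. Subtract from $t\mapsto f(y-bzt)$ its Taylor polynomial of degree $j-1$ at zero. The remainder has Lipschitz constant $\lesssim|bz|^je^{c|z|}f(y)$ on the interval. Also $p_{Q'}\ge e^{-c|z|}f(y)$. With $W_1$ the Wasserstein distance, it follows that
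$$
\mathbb E\int\frac{(p_Q-p_{Q'})^2}{p_{Q'}}\,dy\lesssim b^{2j}\,W_1(Q,Q')^2.\tag{D.1}
$$

Let $Q$ be uniform on $K$ points, and let $Q'$ be its Gauss quadrature with $K-1$ nodes. Then $Q'$ has distinct nodes and positive weights, and it matches $Q$ up to order $2K-3$. Rescale both laws so that the atoms of each are at least $2$ apart. Let $c_K$ be half the smallest weight in either law. By (D.1), the divergence for $n$ observations is $\lesssim nb^{4K-4}\to0$. This proves the first claim.

For the second claim, consider the map from the $K$ atoms and $K-1$ free weights to the first $2K-1$ moments. Its Jacobian at $Q$ is nonsingular, because Hermite interpolation at $K$ distinct points is unique and the weights are positive. For small $\epsilon>0$, the inverse function theorem gives a law $Q_\epsilon$ with $K$ atoms that matches $Q$ up to order $2K-2$ and differs by $\epsilon$ in the next moment. It satisfies $W_1(Q,Q_\epsilon)\lesssim\epsilon$.

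The weights are smooth functions of the atoms and the first $K-1$ moments, and these moments are unchanged. Some atom must therefore move by $\gtrsim\epsilon$. Take $\epsilon=n^{-1/2}b^{-(2K-1)}$, which tends to zero. By (D.1) with $j=2K-1$, the divergence for $n$ observations is bounded. The two coefficient sets are $\gtrsim b\epsilon=n^{-1/2}b^{-(2K-2)}$ apart, and the first fact completes the proof. ∎
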